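# Finding Densest Subgraphs Exactly: A Spectral Threshold at 3/√2

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank algorithm of Papailiopoulos, Mitliagkas, Dimakis and Caramanis for Densest $k$-Subgraph (DkS) keeps the $d$ adjacency eigenvalues of largest magnitude, and its guarantee loses an additive $2|\lambda_{d+1}|$. We determine for which bounds $|\lambda_{d+1}|\le\lambda$ all loss can be avoided on unweighted graphs. For every fixed $d$, DkS is exactly solvable in polynomial time if $\lambda\le 3/\sqrt2$, and it is NP-hard for every larger $\lambda$. There is a second threshold at $2$: the problem is fixed-parameter tractable in $d$ for each $\lambda<2$, and W[1]-hard at $\lambda=2$.

We also determine how quickly the loss appears. For fixed $d\ge3$ and $\lambda=3/\sqrt2+\epsilon$ with $\epsilon$ small, the best additive error achievable in polynomial time is $\Theta(1/\log(1/\epsilon))$, unless P = NP. The constants in this estimate do not depend on $d$.

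## 1. Introduction

In the *Densest $k$-Subgraph* problem (DkS), the input is a simple unweighted graph $G$ on $n$ vertices and an integer $k$. The goal is a set of $k$ vertices whose induced average degree, or *density*, attains the maximum value $\mathsf{opt}$. The problem is NP-hard. For general graphs, (Bhaskara et al., 2010) achieve an approximation ratio of $n^{1/4+\epsilon}$.

Papailiopoulos et al. (2014) obtained guarantees that depend on the spectrum instead. Order the eigenvalues of the adjacency matrix $A$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. In time $O(kn^{d+1})$, their Spannogram algorithm finds density at least
$$\mathsf{opt}/(2+o(1))-2|\lambda_{d+1}|.$$
The bound improves to $\mathsf{opt}-2|\lambda_{d+1}|$ when $G$ is bipartite or $\lambda_1,\dots,\lambda_d$ are positive.

This leaves open whether a small nonzero spectral tail forces any error at all. For real matrices there is no room for an exact algorithm, since the same paper proves NP-hardness at rank one. For graphs, we show that the answer changes at
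$$\lambda_*=3/\sqrt2=2.1213\ldots$$

**Our Contributions.** Let $\mathcal G(d,\lambda)$ be the class of graphs with $|\lambda_{d+1}|\le\lambda$, where $\lambda_i=0$ for $i>n$. The first $d$ eigenvalues are unrestricted, so these graphs can be dense. Subscripts on $O(\cdot)$ list the parameters on which the hidden constant depends. Logarithms are to base 2.

**Theorem 1.** *Fix $\lambda\ge0$, and consider DkS with input $d$, $k$ and $G\in\mathcal G(d,\lambda)$.*

*(i) If $\lambda<2$, it can be solved exactly in time $f(d)\,n^{O(1)}$ for some function $f$.*

*(ii) If $2\le\lambda\le\lambda_*$, it can be solved exactly with $O_d(n^2+nk^{d+1})$ arithmetic operations, and it is W[1]-hard with parameter $d$.*

*(iii) If $\lambda>\lambda_*$, it is NP-hard under Turing reductions for every fixed $d\ge0$, even on bipartite graphs of maximum degree 3.*

For fixed $d\ge1$, the cost in (ii) is $O(kn^{d+1})$. So up to $\lambda_*$, both losses in the Spannogram guarantee can be removed within the same asymptotic running time.

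**The error above the threshold.** Just past $\lambda_*$, the additive term $2|\lambda_{d+1}|$ exceeds 4. The optimal error tends to zero at the threshold, but only logarithmically.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds on $\mathcal G(d,\lambda_*+\epsilon)$ for each fixed $0<\epsilon\le2^{-44}$.*

*(i) For every $d$, a deterministic algorithm finds a $k$-subgraph of density at least*
$$\mathsf{opt}-\frac{16}{\log(1/\epsilon)}$$
*with $O_{d,\epsilon}(n^2+nk^{d+1})$ arithmetic operations.*

*(ii) For every $d\ge3$, finding density at least $\mathsf{opt}-c/\log(1/\epsilon)$ is NP-hard.*

**Structure below the threshold.** The exact algorithm rests on the following description. The *graph of* a symmetric matrix has an edge for each nonzero off-diagonal entry.

**Theorem 3.** *Let $G\in\mathcal G(d,\lambda_*)$. After deleting $O_d(1)$ vertices, its adjacency matrix equals $B+R$, where $B$ is a symmetric $0/1$ matrix of rank at most $d$, and the graph of $R$ has maximum degree and pathwidth $O_d(1)$.*

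The constants depending on $d$ are large. These results describe the limits of spectral guarantees, and we do not propose the algorithms for practical use.

### 1.1. Related work

*DkS algorithms:* Approximation algorithms under assumptions on a few eigenvalues are known for many quadratic problems (Guruswami & Sinop, 2013; Anderson et al., 2025). Exact algorithms for DkS are known under combinatorial assumptions, such as bounded clique-width (Broersma et al., 2013) and bounded neighborhood diversity (Hanaka, 2023). The latter uses integer quadratic programming, as does our Theorem 1(i). We know of no earlier sharp eigenvalue threshold for solving DkS exactly.

*Graphs of small spectral radius:* The constant $3/\sqrt2$ is familiar in spectral graph theory. It is the limiting spectral radius of long subdivisions of cubic graphs (Hoffman & Smith, 1975). Woo & Neumaier (2007) proved that connected graphs with spectral radius in $(2,3/\sqrt2]$ are special trees or unicyclic graphs. Polynomial solvability for $d=0$ follows from their work.

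For $d>0$ we meet matrices with signs and diagonal entries. McKee & Smyth (2007) classified these up to norm 2; see (Wang et al., 2020) for a survey of the problem at larger norms. Our proofs need no classification.

*Structural tools:* Decompositions into a block matrix and a bounded-degree correction appear in (Gajarský et al., 2016). We derive one from the spectrum. We bound pathwidth with a theorem of Hickingbotham (2023), which builds on (Korhonen, 2023). Theorem 2(i) uses the layering method of Baker (1994), with a spectral argument taking the place of planarity.

## 2. Proposed Algorithm

For a set $S$ of $k$ vertices, write $\mathsf{den}(S)=\mathbf 1_S^TA\mathbf 1_S/k$. We use $M[X]$ for a principal submatrix, $\|M\|$ for the operator norm, $\sigma_i(M)$ for singular values, and $\rho(F)$ for the spectral radius of a graph $F$. Thus $\sigma_i(A)=|\lambda_i|$. Passing to a submatrix cannot increase $\sigma_i$, and
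$$\sigma_{i+j-1}(M+N)\le\sigma_i(M)+\sigma_j(N).\tag{1}$$

### 2.1. DkS through low rank plus sparse decompositions

An exact algorithm cannot simply discard the small eigenvalues. For example, the disjoint union of $K_{1,9}$ and a triangle has $|\lambda_3|=2$, and its rank-2 truncation is the adjacency matrix of the star. For $k=3$, optimizing the truncation gives density $4/3$, whereas $\mathsf{opt}=2$. We therefore keep the residual, and choose the low-rank part so that the residual is sparse.

**Step 1:** *Split off a low-rank $0/1$ matrix.*

**Lemma 1.** *For $G\in\mathcal G(d,3)$, with $O_d(n^2)$ operations we can find a set $Z$ of $O_d(1)$ vertices and a decomposition $A[V']=B+R$ on $V'=V(G)\setminus Z$ such that:*

*(a) $B$ is a symmetric $0/1$ matrix of rank at most $d$. The set $V'$ is partitioned into $O_d(1)$ classes, and $B$ is constant on each product of two classes.*

*(b) $R$ has $O_d(1)$ nonzero entries per row. Its off-diagonal entries lie in $\{0,\pm1\}$ and its diagonal entries lie in $\{0,-1\}$.*

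**Step 2:** *Sweep through the residual while recording $d$ linear forms.*

**Lemma 2.** *Let $Q$ be a symmetric integer matrix indexed by $V'$ whose graph has pathwidth at most $w$. Let $\hat A$ be $A$ with the block $A[V']$ replaced by $B+Q$. Then a $k$-set maximizing $\mathbf 1_S^T\hat A\mathbf 1_S$ can be found with $O_{d,w}(n^2+nk^{d+1})$ operations.*

Proofs not given in the main text are in the supplemental material.

> **Algorithm 1** `exactDkS(k, d, A)`
> 1. Compute $Z,B,R$ by Lemma 1.
> 2. Apply Lemma 2 with $Q=R$.
> 3. **Output** the resulting $k$-set.

**Computational Complexity.** Algorithm 1 always returns an optimum. Its cost is governed by the pathwidth of the graph of $R$, which we bound next.

## 3. The Residual Graph

Let $G\in\mathcal G(d,\lambda)$ with $\lambda\le3$, and let $H$ be the graph of $R$. Call $X\subseteq V'$ *heavy* if $\|R[X]\|>\lambda$. Call two sets *separated* if they are disjoint and no edge of $H$ joins them.

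**Lemma 3.** *Every family of pairwise separated heavy sets has at most $2d$ members.*

*Proof.* By (1), $\sigma_{2d+1}(R)\le\sigma_{d+1}(A[V'])+\sigma_{d+1}(B)\le\lambda$. A family of $2d+1$ such sets would give a block diagonal submatrix of $R$ with $2d+1$ singular values above $\lambda$. □

We use four kinds of subgraphs. The length of a path is its number of edges.

- A *spider* is a tree consisting of a center and three paths of positive length leaving it, called legs. The *depth* of a vertex is its distance from the center in the spider.
- A *forked spider* is a spider with two new leaves attached to the far end of each leg.
- A *net* is a triangle with one pendant vertex at each corner.
- A *yoke* is a path of length 0, 1 or 2, with two pendant paths of length 2 at each end. In the length-0 case, all four meet at one vertex.

**Lemma 4.** *If $H[X]$ is a tree $T$, then $\|R[X]\|\ge\rho(T)$. Moreover, $\|R[X]\|$ is strictly greater than*

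*(a) $\lambda_*$ if $H[X]$ is a forked spider;*

*(b) $2.18$ if $H[X]$ is a net;*

*(c) $2.135$ if $H[X]$ is a yoke.*

The source of the constant $\lambda_*$ is the identity
$$q+q^{-1}=3q=\lambda_*,\qquad q:=1/\sqrt2.\tag{2}$$
It says that $q^{\text{depth}}$ is an eigenvector, with eigenvalue $\lambda_*$, of the spider with infinite legs.

Let $T_h$ be the complete binary tree of height $h$. We rely on the following result.

**Fact 1** (Hickingbotham, 2023). *For all $h$ and $\Delta$ there is a number $w(h,\Delta)$ such that every graph with maximum degree at most $\Delta$ and pathwidth at least $w(h,\Delta)$ contains, as an induced subgraph, a subdivision of $T_h$ or the line graph of a subdivision of $T_h$.*

### 3.1. Up to the threshold

*Proof of Theorem 3.* Take $\lambda=\lambda_*$. By Lemma 1, $H$ has maximum degree $\Delta=O_d(1)$.

A subdivision of $T_3$ contains an induced forked spider, centered at a child of the root. It also contains a spider with legs of length 2, so its line graph contains an induced net.

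In a subdivision of $T_{d+4}$, the subtrees rooted at the original vertices of depth $d+1$ are $2^{d+1}>2d$ pairwise separated subdivisions of $T_3$. Their edge sets are pairwise separated in the line graph.

If $H$ had pathwidth at least $w(d+4,\Delta)$, then Fact 1 and Lemma 4 would give more than $2d$ pairwise separated heavy sets. This contradicts Lemma 3. □

Together with Lemma 2, this proves the running time in Theorem 1(ii). When $\lambda<2$, long induced paths are already heavy, so the components of $H$ have bounded size. The supplemental material derives Theorem 1(i) from this.

### 3.2. Just above the threshold

Above $\lambda_*$, the pathwidth of $H$ can be unbounded. We show that, after deleting a few vertices, it remains bounded on any $\Theta(\log(1/\epsilon))$ consecutive breadth-first layers. Fix an integer $L\ge1$ and set
$$\lambda=\lambda_*+2^{-2L-20},\qquad J=2L+9,\qquad m=J+12.$$
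Call a spider *long* if each leg has length $m+6$. Call a set *small* if it has at most $3m+20$ vertices, one more than a long spider.

Greedily choose a maximal family of pairwise separated sets that are small, heavy and connected in $H$. There are $O_{d,L}(n)$ candidates, because $H$ has bounded degree. Let $Z'$ consist of the chosen sets and their neighbors in $H$. Lemma 3 gives $|Z'|=O_{d,L}(1)$.

The graph $H'=H-Z'$ contains no small heavy set, since a heavy component of such a set could be added to the family. By Lemma 4, $H'$ has no induced net or yoke. It also has maximum degree at most 4, because a vertex together with five neighbors gives a row of norm at least $\sqrt5>\lambda$.

A long spider already has norm very close to $\lambda$. The main step is to show that, whatever the signs, it cannot accept another neighbor in a range of depths.

**Lemma 5.** *Let $X$ induce a long spider in $H'$. No vertex of $H'$ outside $X$ is adjacent to a vertex of $X$ whose depth lies in $[11,J]$.*

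Choose a root in each component of $H'$. The *level* of a vertex is its distance in $H'$ from its root.

**Lemma 6.** *Any $L$ consecutive levels induce a subgraph of $H'$ with pathwidth $O_L(1)$.*

*Proof.* Suppose that these levels contain an induced long spider $X$. Choose a leg $p_1,p_2,\dots$, indexed by depth, in which no $p_i$ is a root. Start at $p_{L+10}$, and keep moving along the leg to a neighbor of smaller level for as long as one exists. At most $L-1$ moves are possible, so we stop at some $p_j$ with $11\le j\le J$.

Since $p_j$ is not a root, it has a neighbor of smaller level in $H'$. That neighbor is neither $p_{j-1}$ nor $p_{j+1}$, so it lies outside $X$. This contradicts Lemma 5.

The subgraph therefore has no induced long spider and no induced net. Every subdivision of $T_{m+7}$ contains the former, and its line graph contains the latter. By Fact 1, the pathwidth is less than $w(m+7,4)$. □

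For $a\in\{0,\dots,L-1\}$, let $C_a$ be the set of edges of $H'$ that join levels $i$ and $i+1$ for some $i\equiv a\pmod L$.

> **Algorithm 2** `layeredDkS(k, d, L, A)`
> 1. Compute $Z,B,R$, the graph $H'$, and its levels.
> 2. For each $a$, form $Q_a$ from $R$ as follows. For every $uv\in C_a$, set the entries $(u,v)$ and $(v,u)$ to zero. If $R_{uv}=-1$, also subtract 1 from the entries $(u,u)$ and $(v,v)$.
> 3. Apply Lemma 2 with $Q=Q_a$ to obtain a $k$-set $S_a$.
> 4. **Output** the $S_a$ of largest density in $G$.

*Proof of Theorem 2(i).* After removing $Z'$, the graph of $Q_a$ is a disjoint union of subgraphs covered by Lemma 6. Its pathwidth is therefore $O_{d,L}(1)$, which gives the running time.

Let $x\in\{0,1\}^{V'}$. An edge $uv\in C_a$ contributes $2x_ux_v$ to $x^T(R-Q_a)x$ if $R_{uv}=1$. It contributes $x_u+x_v-2x_ux_v$ if $R_{uv}=-1$. Hence
$$0\le x^T(R-Q_a)x\le\sum_{uv\in C_a}(x_u+x_v).\tag{3}$$

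Now let $x$ indicate the part of an optimal $k$-set that lies in $V'$. The sets $C_a$ are disjoint and $H'$ has maximum degree at most 4. So for some $a$, the right side of (3) is at most $4k/L$. For this $a$, the modified objective at $S_a$ is at least $k\cdot\mathsf{opt}-4k/L$. By the left inequality in (3), the true objective at $S_a$ is no smaller. Thus $\mathsf{den}(S_a)\ge\mathsf{opt}-4/L$.

Given $\epsilon\le2^{-44}$, take $L=\lfloor\frac12\log(1/\epsilon)\rfloor-10$. Then $\epsilon\le2^{-2L-20}$ and $L\ge\frac14\log(1/\epsilon)$. □

## 4. Lower Bounds

The hardness results use two constructions. The first brings the spectral radius down toward $\lambda_*$. For $\ell\ge2$, let $F_\ell$ be the graph $F$ with every edge replaced by a path of length $\ell$.

**Lemma 7.** *If $F$ has maximum degree at most 3, then $\rho(F_\ell)\le\lambda_*(1+2^{-\ell/2})$. In particular, $\rho(F_\ell)\le\lambda_*+\epsilon$ whenever $\ell\ge2\log(3/\epsilon)$.*

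*Proof.* Give each original vertex the value $1+q^\ell$, and the $i$th interior vertex of each path the value $q^i+q^{\ell-i}$. By (2), the values adjacent to an interior vertex sum to $\lambda_*$ times its own value. At an original vertex they sum to at most
$$3(q+q^{\ell-1})=\lambda_*(1+2q^\ell)\le\lambda_*(1+q^\ell)^2.$$
We have a positive vector $x$ with $A_{F_\ell}x\le\lambda_*(1+q^\ell)x$ entrywise, which bounds the spectral radius. □

The second construction uses the large eigenvalues to enforce balance constraints. Given a graph $K$ properly colored with $t$ colors, let $K^\circ$ join two vertices exactly when they have different colors and are nonadjacent in $K$. Write $e_K(S)$ for the number of edges of $K$ inside $S$.

**Lemma 8.** *We have $K^\circ\in\mathcal G(t,\rho(K))$. In $K^\circ$, every $k$-set $S$ satisfies*
$$\mathsf{den}(S)\le k(1-1/t)-2e_K(S)/k,$$
*with equality exactly when $S$ has $k/t$ vertices of each color.*

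*Proof.* The adjacency matrix of $K^\circ$ is that of a complete multipartite graph, which has rank at most $t$, minus that of $K$. The first claim follows from (1). If $S$ has $s_a$ vertices of color $a$, then $k\cdot\mathsf{den}(S)=k^2-\sum_as_a^2-2e_K(S)$. The second claim follows from the Cauchy–Schwarz inequality. □

In the supplemental material, Lemma 7 gives Theorem 1(iii), Lemma 8 gives the W[1]-hardness in Theorem 1(ii), and the two together give Theorem 2(ii). We do not settle Theorem 2(ii) for $d\le2$.

**Remark 1.** The threshold can also be stated without complexity assumptions: $\mathcal G(d,\lambda)$ has bounded clique-width if and only if $\lambda\le\lambda_*$.

Up to the threshold, $G$ arises from the bounded-pathwidth graph $H$ by complementing edges within or between $O_d(1)$ classes and adding $O_d(1)$ vertices. These operations preserve bounded clique-width (Kamiński et al., 2009). Above the threshold, Lemma 7 gives graphs of maximum degree 3 and unbounded treewidth. Such graphs have unbounded clique-width (Courcelle & Olariu, 2000).

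---

# Supplemental Material

## 1. Proof of Lemma 1: Building the decomposition

### 1.1. A few rows nearly span all rows

We use the classical analysis of Gram–Schmidt with pivoting; see (Gu & Eisenstat, 1996). Choose up to $d+1$ rows of $A$ in succession. At step $j$, take a row whose distance $h_j$ from the span of the earlier choices is largest, and stop if this distance is zero. Let $U$ be the span of the rows chosen in the first $d$ steps.

We claim that every row of $A$ is within distance $3\cdot2^{d+1}$ of $U$. This is clear if we stopped early. Otherwise, write the matrix of the $d+1$ chosen rows as $M=CDE$, where $C$ is unit lower triangular, $D=\mathrm{diag}(h_1,\dots,h_{d+1})$, and $E$ has orthonormal rows.

The greedy rule gives $h_1\ge\dots\ge h_{d+1}$ and $|C_{ij}|\le1$. By forward substitution, row $i$ of $C^{-1}$ has $\ell_1$ norm at most $2^{i-1}$. So $\|C^{-1}\|\le2^{d+1}$, and
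$$h_{d+1}=\sigma_{d+1}(C^{-1}M)\le2^{d+1}\sigma_{d+1}(A)\le3\cdot2^{d+1}.$$
This proves the claim.

### 1.2. Rounding to a block matrix

Group the vertices, viewed as columns, by their entries in the rows spanning $U$. This gives at most $2^d$ *cells*, and every vector of $U$ is constant on each cell.

Let $b_i$ be obtained from row $i$ of $A$ by taking its majority value on each cell, with ties resolved as 0. Every real number is at distance at least $1/2$ from one of 0 and 1. So a cell on which row $i$ has $p$ minority entries contributes at least $p/4$ to its squared distance from any vector of $U$. Hence $b_i$ differs from row $i$ in at most $r:=36\cdot4^{d+1}$ entries.

Put $i$ and $j$ in the same *class* if they share a cell and $b_i=b_j$. There are at most $2^d2^{2^d}$ classes. Let $Z$ be the union of the classes with fewer than $g:=(2r+4)(d+1)^d$ vertices.

On $V'$, define $B_{ij}=(b_i)_j$ and $R=A[V']-B$. Then $B$ is constant on products of classes, and $R$ has at most $r$ nonzero entries per row. Since $A$ has zero diagonal, (b) holds. The construction takes $O_d(n^2)$ operations.

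### 1.3. Symmetry and rank

Suppose that $B$ takes different values on $X\times Y$ and $Y\times X$, for classes $X,Y\subseteq V'$. As $A$ is symmetric, one of $R_{ij}$ and $R_{ji}$ is nonzero for every $(i,j)\in X\times Y$. Thus $|X||Y|\le r(|X|+|Y|)$, which is impossible because $|X|,|Y|>2r$. So $B$ and $R$ are symmetric. It follows that $\|R\|\le r$ and $\sigma_{d+1}(B)\le r+3$.

Suppose that $B$ has a nonsingular $(d+1)\times(d+1)$ submatrix $N$. Since $|\det N|\ge1$ and $\|N\|\le d+1$, we have $\sigma_{d+1}(N)\ge(d+1)^{-d}$.

The rows of $N$ come from distinct classes, and so do its columns. Taking $g$ vertices from each of these classes gives a submatrix of $B$ equal, up to reordering, to the Kronecker product of $N$ with the $g\times g$ all-ones matrix. Hence
$$\sigma_{d+1}(B)\ge g(d+1)^{-d}=2r+4,$$
a contradiction. So $B$ has rank at most $d$. □

## 2. Exact Solvers

### 2.1. Proof of Lemma 2

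Try all $O_d(1)$ choices of $S\cap Z$. For each choice, the objective as a function of the indicator $x$ of $S\cap V'$ is
$$x^TBx+x^TQx+z^Tx+\text{constant},$$
where $z_v$ is twice the number of neighbors of $v$ in $S\cap Z$.

Let $I$ index a row basis of $B$. Because $B$ is symmetric, $B[I]$ is nonsingular and $B=B_{I,:}^T\,B[I]^{-1}B_{I,:}$. So $x^TBx$ is determined by $y=B_{I,:}x\in\{0,\dots,k\}^{I}$, where $|I|\le d$.

For fixed $w$, a path decomposition of width at most $w$ can be computed in linear time (Bodlaender, 1996). Refine it to $O(n)$ bags, starting from the empty bag, so that consecutive bags differ in one vertex. Sweep through the bags, with states consisting of:

- the values of $x$ on the current bag;
- the number of vertices selected so far;
- the partial sum of $y$.

For each state, store the best value of $x^TQx+z^Tx$ on the vertices introduced so far. When a vertex is introduced, all its previously introduced neighbors are in the current bag, so the update depends only on the state.

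There are at most $2^{w+1}(k+1)^{d+1}$ states per bag. At the end, keep the states with $k-|S\cap Z|$ selected vertices, add $y^TB[I]^{-1}y$ and the constant, and trace back the best one. □

### 2.2. Proof of Theorem 1(i)

Choose $p$ with $2\cos(\pi/(p+1))>\lambda$. The left side is the spectral radius of the path on $p$ vertices. By Lemma 4, every induced path of $H$ on $p$ vertices is heavy.

By Lemma 3, $H$ has no induced path on $(2d+1)(p+1)$ vertices. Its components thus have bounded diameter and bounded degree, and hence size $O_{d,\lambda}(1)$.

Fix $S\cap Z$ and define $z$ as above. Two components have the same *type* if some bijection between them preserves $R$, $z$, and the classes of Lemma 1. There are $O_{d,\lambda}(1)$ types.

For each type $\tau$ and each subset $Y$ of a representative component, let $n_{\tau,Y}$ count the components of type $\tau$ in which $S$ selects the copy of $Y$. These variables are nonnegative integers. For each $\tau$ they sum to the number of components of that type, and
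$$\sum_{\tau,Y}|Y|\,n_{\tau,Y}=k-|S\cap Z|.$$
Every solution of these constraints is realized by a set $S$.

The quantity $x^TRx+z^Tx$ is linear in the variables. So is the number of vertices selected in each class, which makes $x^TBx$ quadratic. The number of variables and all coefficients, apart from the right-hand sides, are $O_{d,\lambda}(1)$.

Lokshtanov (2015) proved that an integer quadratic program with $N$ variables, linear constraints, and integer coefficients of magnitude at most $\alpha$ can be solved in time $f(N,\alpha)$ times a polynomial in the input length. The right-hand sides may be arbitrary. Applying this result completes the proof. □

## 3. Proof of Lemma 4: Four obstructions

Conjugating by a diagonal $\pm1$ matrix is called *switching*. It preserves norms and diagonal entries, and it can give the edges of a tree any prescribed signs. If $H[X]$ is a tree $T$, switch all its edges to $-1$. Then $-R[X]$ is the adjacency matrix of $T$ plus a nonnegative diagonal matrix, so $\|R[X]\|\ge\rho(T)$.

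**Forked spiders.** Give each vertex of the underlying spider the value $q^{\text{depth}}$. Give the two new leaves on a leg of length $\ell$ the value $q^{\ell+1}/2$. By (2), this positive vector $x$ satisfies $(A_Tx)_v=\lambda_*x_v$ on the underlying spider. At a new leaf,
$$(A_Tx)_v=q^\ell>\tfrac34q^\ell=\lambda_*x_v.$$
Hence $x^TA_Tx>\lambda_*\|x\|^2$.

**Nets.** Switch so that the three triangle edges have a common sign $s$, and let $M$ be the block of $R$ on the triangle. Unless $s=1$ and $M$ has zero diagonal, there is a unit vector $u$ with $u^TMu\le-\sqrt3$:

- If $s=-1$, the normalized all-ones vector gives at most $-2$.
- If $s=1$ and two diagonal entries equal $-1$, the normalized difference of those two coordinate vectors gives $-2$.
- If $s=1$ and only $M_{11}$ equals $-1$, then $M$ acts on the span of $e_1$ and $(e_2+e_3)/\sqrt2$ as $\begin{pmatrix}-1&\sqrt2\\ \sqrt2&1\end{pmatrix}$. This matrix has eigenvalue $-\sqrt3$.

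In these cases, switch the pendant edges to $-1$. Put $\alpha u$ on the triangle and $\beta u$ on the corresponding pendant vertices, where $\alpha^2+\beta^2=1$. The quadratic form of $-R[X]$ is at least $\sqrt3\alpha^2+2\alpha\beta$, whose maximum is $(\sqrt3+\sqrt7)/2>2.18$.

In the remaining case, let $u$ be the normalized all-ones vector and switch the pendant edges to $+1$. The form of $R[X]$ is at least $2\alpha^2+2\alpha\beta-\beta^2$, whose maximum is $(1+\sqrt{13})/2>2.18$.

**Yokes.** By symmetry, we can normalize the Perron vector to equal 1 on the four leaves. It then equals $\rho$ on their neighbors and $\rho^2-1$ at the ends of the central path. For central paths of length 0, 1 and 2, the remaining eigenvector equations give, respectively,
$$\rho^2=5,\qquad \rho^3-\rho^2-3\rho+1=0,\qquad \rho^4-5\rho^2+2=0.$$
Their unique roots greater than 1 are $2.236\ldots$, $2.170\ldots$ and $2.1357\ldots$. □

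## 4. Proof of Lemma 5: Neighbors of a long spider

Suppose that a vertex $w\notin X$ of $H'$ has a neighbor in $X$ at depth $j\in[11,J]$. Recall that $w$ has at most four neighbors in $H'$. Attaching $w$ should increase the norm, but edges of opposite signs may cancel. We first exclude the configuration that permits this cancellation.

**Case 1: $w$ has two neighbors in $X$ at a common depth in $[7,m]$.**

These neighbors lie on different legs. On each of the two legs, walk away from the neighbor in both directions, stopping as soon as two consecutive non-neighbors of $w$ have been visited. Since $w$ has at most two further neighbors, each walk takes at most six steps. It therefore stays at depths between 1 and $m+6$.

We obtain two separated induced paths $P$ and $P'$. Each contains a neighbor of $w$, and each begins and ends with two non-neighbors of $w$. Let $a$ and $b$ be the first and last neighbors of $w$ on $P$. There are three possibilities.

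- If $a$ and $b$ are adjacent, take the triangle $wab$, the predecessor of $a$, the successor of $b$, and a neighbor of $w$ on $P'$. These six vertices induce a net, which is impossible.
- If $a=b$, keep $a$ and the two vertices on each side of it. This gives a neighbor of $w$ carrying two pendant paths of length 2.
- If $a$ and $b$ are distinct and nonadjacent, keep $a$, its predecessor, $b$, and its successor. This gives two pendant paths of length 2 at $w$.

Do the same on $P'$. The kept vertices together with $w$ induce a yoke, which is also impossible.

**Case 2: the neighbors of $w$ in $X$ at depths in $[7,m]$ have distinct depths.**

Switch all edges of the spider to $+1$. Define a vector $\psi$ on $X\cup\{w\}$ by setting $\psi_v=q^i$ if $v\in X$ has depth $i\le m$ with $i\equiv j\pmod 2$, and $\psi_v=0$ otherwise. Write $M=R[X\cup\{w\}]$.

The number $q^{-j}(M\psi)_w$ is a sum of at most four terms $\pm2^{(j-i)/2}$, one for each neighbor of $w$ in the support of $\psi$. The terms with $i\le j-6$ are multiples of 8.

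The other terms have $7\le j-4\le i\le m$. Their magnitudes are therefore distinct powers of two, each at most 4, and one of them is 1. The absolute value of their sum is at least $1-\frac12-\frac14-\frac18=\frac18$ and at most $4+2+1+\frac12=\frac{15}2$. So this sum is at distance at least $1/8$ from every multiple of 8, and
$$(M\psi)_w^2\ge2^{-j-6}.$$

In the spider with infinite legs, the sum of $q^{2\cdot\text{depth}}$ is 2 over the even depths, and also 2 over the odd depths. For either parity, the depths $i\ge m$ contribute at most $4\cdot2^{-m}$. In particular, $\|\psi\|^2\le2$.

Let $v\in X$ have depth $i\le m-1$ with $i\not\equiv j\pmod2$. Then $\psi_v=0$, so the diagonal entry at $v$ contributes nothing, and (2) gives $(M\psi)_v=\lambda_*q^i$. Using $m=J+12$ and $j\le J$, we get
$$\|M\|^2\ge\frac{\lambda_*^2(2-4\cdot2^{-m})+2^{-j-6}}2\ge\frac92-9\cdot2^{-J-12}+2^{-J-7}>\frac92+2^{-J-8}.$$
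On the other hand,
$$\lambda^2=(\lambda_*+2^{-J-11})^2\le\frac92+5\cdot2^{-J-11}<\frac92+2^{-J-8}.$$
So $X\cup\{w\}$ is a small heavy set in $H'$, a contradiction. □

## 5. Hardness Results

### 5.1. Proof of Theorem 1(iii): NP-hardness above the threshold

DkS is NP-hard on graphs of maximum degree 3 (Feige & Seltser, 1997). Fix an even $\ell\ge2$ large enough that Lemma 7 gives $\rho(F_\ell)\le\lambda$ for every such graph $F$. Then $F_\ell$ is bipartite, has maximum degree at most 3, and lies in $\mathcal G(0,\lambda)\subseteq\mathcal G(d,\lambda)$.

**Claim 1.** *Let $F$ be connected, with $1\le\kappa\le|V(F)|$ and $\kappa<\mu\le|E(F)|$. Put $k=\kappa+(\ell-1)\mu$. Then $F$ has $\kappa$ vertices spanning at least $\mu$ edges if and only if $F_\ell$ has $k$ vertices spanning at least $\ell\mu$ edges.*

*Proof.* For the forward direction, take the $\kappa$ vertices and the paths replacing $\mu$ of their edges.

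Conversely, let $S$ be such a $k$-set. Put $U=S\cap V(F)$, and let $\mu'$ count the replacement paths lying entirely in $S$. On any other replacement path, each maximal segment in $S$ contains at most one original vertex. So $S$ spans no more edges of that path than it has interior vertices there. Consequently,
$$\mu'-|U|\ge e_{F_\ell}(S)-|S|\ge\mu-\kappa>0.$$
In particular, $U$ is nonempty. Moreover,
$$k\ge|U|+(\ell-1)\mu'\ge\ell|U|+(\ell-1)(\mu-\kappa),$$
which gives $|U|\le\kappa$. Since $F$ is connected, we can enlarge $U$ to $\kappa$ vertices, gaining at least one edge with each new vertex. The resulting set spans at least $\mu'+\kappa-|U|\ge\mu$ edges. □

The cases $\mu\le\kappa$ are easy for connected $F$. A suitable set always exists when $\mu<\kappa$. When $\mu=\kappa$, one exists exactly if $F$ has a cycle of length at most $\kappa$.

An exact algorithm for the graphs $F_\ell$ therefore computes the optimum of every size in every connected $F$ of maximum degree at most 3. For disconnected $F$, combine these values over the components by dynamic programming on the total size. □

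### 5.2. Proof of Theorem 1(ii): W[1]-hardness at $\lambda=2$

In Multicolored Clique, the input is a graph on $\{1,\dots,N\}$ whose vertices are divided into $h\ge2$ parts. The question is whether some clique meets every part. This problem is W[1]-hard with parameter $h$ (Fellows et al., 2009). We first apply a standard encoding as a vector subset sum; compare (Ganian et al., 2021).

Use one coordinate for each part $i$, each unordered pair $\{i,j\}$, and each ordered pair $(i,j)$ of distinct parts. This gives $p=O(h^2)$ coordinates. Define the following vectors, with all unspecified entries zero.

- A vertex $v$ in part $i$ has 1 in coordinate $i$, and $v$ in each coordinate $(i,j)$.
- An edge $uv$, with $u$ in part $i$ and $v$ in part $j\ne i$, has 1 in $\{i,j\}$, $N-u$ in $(i,j)$, and $N-v$ in $(j,i)$.
- The target $b$ has $N$ in each ordered pair and 1 elsewhere.

A subfamily summing to $b$ must contain one vertex per part and one edge per pair of parts. The ordered coordinates then say that the chosen edges join the chosen vertices. So such a subfamily exists exactly when the clique does.

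We now build a graph $K$ properly colored by $\{0,1,\dots,p\}$. Every vertex or edge vector $x$ has $\|x\|_1\ge2$. For each one, take a cycle on $2\|x\|_1$ vertices. Color its even positions 0, and color $x_a$ of its odd positions $a$, for each $a\ge1$.

Let $W=\sum_x\|x\|_1$. We may assume $W\ge\|b\|_1$, since otherwise the answer is no. Put $b_0=W-\|b\|_1$, and add $W-b_a$ isolated vertices of color $a$ for each $a=0,\dots,p$. This adds $pW$ vertices in total. Set $k=(p+1)W$.

The independent $k$-sets of $K$ are exactly the sets consisting of all isolated vertices and one parity class from each cycle. If $I$ is the family of vectors whose odd positions are chosen, then color $a\ge1$ occurs
$$W-b_a+\sum_{x\in I}x_a$$
times. So all $p+1$ colors occur $W$ times exactly when $I$ sums to $b$.

By Lemma 8, $K^\circ$ has a $k$-subgraph of density $k(1-1/(p+1))$ exactly when the clique exists. Since $\rho(K)=2$, we have $K^\circ\in\mathcal G(p+1,2)$. The construction has polynomial size, and $d=p+1$ depends only on $h$. □

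### 5.3. Proof of Theorem 2(ii): The logarithmic gap

Let $\alpha(F)$ denote the independence number. There is a constant $\gamma>0$ for which the following task is NP-hard (Berman & Karpinski, 1999): given an $N$-vertex graph $F$ of maximum degree at most 3 and an integer $1\le a\le N$, distinguish $\alpha(F)\ge a$ from $\alpha(F)\le a-\gamma N$.

Let $\ell$ be the least odd integer with $\ell\ge2\log(3/\epsilon)$. Since $\epsilon\le2^{-44}$, we have $\ell\le3\log(1/\epsilon)$. Inserting two vertices into an edge raises the independence number by exactly one (Poljak, 1974). Hence
$$\alpha(F_\ell)=\alpha(F)+D,\qquad D:=|E(F)|(\ell-1)/2.$$

Color $F_\ell$ properly by giving the original vertices color 0 and alternating colors 1 and 2 inside each path. Let $K$ consist of three disjoint copies of $F_\ell$, with the colors shifted by 0, 1 and 2 modulo 3. Lemmas 7 and 8 give $K^\circ\in\mathcal G(3,\lambda_*+\epsilon)$. Set $k=3(a+D)$, so that $k\le3N\ell$.

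Suppose that $\alpha(F)\ge a$. Take the same independent set of size $a+D$ in all three copies. Their union is independent and has $k/3$ vertices of each color. By Lemma 8, $\mathsf{opt}=2k/3$.

Suppose instead that $\alpha(F)\le a-\gamma N$. Deleting one endpoint of each edge of $K$ inside a set leaves an independent set. So every $k$-set $S$ has $e_K(S)\ge k-\alpha(K)\ge3\gamma N$. By Lemma 8,
$$\mathsf{opt}\le\frac{2k}3-\frac{6\gamma N}k\le\frac{2k}3-\frac{2\gamma}{3\log(1/\epsilon)}.$$

With $c=\gamma/2$, an algorithm with additive error $c/\log(1/\epsilon)$ distinguishes the two cases. □
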